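# WHEN IS AN OPTIMAL TRUSS UNIQUE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truss topology design problems often have many optimal solutions. One cause is classical: by Maxwell's lemma, material can be rearranged at no cost within a part of a truss that is entirely in tension, or entirely in compression. This paper shows that for the single-load minimum compliance problem with generic nodes there is no other cause. The result holds in every dimension, for every choice of potential bars and fixed nodes, and for all loads and bounds on the bar volumes, provided that additional material would lower the compliance. It also holds for any ground structure after almost any small perspective distortion. For such nodes in the plane, with all connections allowed and no bounds, exactly one optimal truss has ties that neither cross nor surround a node and struts with the same property. In that case, whether an optimal truss is the only one can be read from its drawing. A weaker form of the main result is proved for plastic design under several loads.

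**Key words.** truss topology design, uniqueness, self-stress, projective transformation, pointed graph

**AMS subject classifications.** 74P05, 90C31, 52C25

## 1. Introduction

In the ground structure approach to topology design, which goes back to Dorn, Gomory, and Greenberg [5], material is distributed over a large set of potential bars. Ben-Tal and Bendsøe [1] reduced the minimum compliance problem, with bounds on the bar volumes, to a convex problem in the displacements. They showed that an optimal design is governed by a threshold energy level. They also reported, as an experimental observation, that their examples appeared to have several optimal designs, particularly in the presence of symmetry. Nonuniqueness and its relation to symmetry have since been discussed by Stolpe [13] and Rozvany [12].

In this paper we ask which of these multiple solutions are accidents of the geometry, and which survive when the nodes are moved.

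A *ground structure* $G$ consists of distinct nodes $p_1,\dots,p_n\in\mathbb R^d$, a set of $m$ bars $e=ij$ of lengths $\ell_e$, and a possibly empty set of *fixed* nodes. The other nodes are *free*. A displacement $x=(x_1,\dots,x_n)$ vanishes at the fixed nodes and produces the strains

$$
\varepsilon_e(x)=(x_i-x_j)\cdot(p_i-p_j)/\ell_e^2 .
$$

For a vector $\omega\in\mathbb R^m$ of force densities (bar forces divided by lengths), put

$$
g_i(\omega)=\sum_{j:\ ij\text{ a bar}}\omega_{ij}(p_i-p_j).
$$

For arbitrary vectors $x_i$, at fixed as well as free nodes, we have the virtual work identity

$$
\sum_i g_i(\omega)\cdot x_i=\sum_e\omega_e\ell_e^2\,\varepsilon_e(x). \tag{1.1}
$$

Let $t_e$ be the volume of bar $e$, and take Young's modulus to be 1. The stiffness matrix is defined by $x^TK(t)x=\sum t_e\varepsilon_e(x)^2$. For a load $f$ on the free nodes, the equilibrium equation $K(t)x=f$ says that

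$$
g_i(\omega)=f_i\ \text{ at the free nodes},\qquad \omega_e=t_e\varepsilon_e(x)/\ell_e^2 . \tag{1.2}
$$

The compliance is

$$
C(t)=\sup_x\Big\{2f\cdot x-\sum_e t_e\varepsilon_e(x)^2\Big\}. \tag{1.3}
$$

It equals $f\cdot x$ if $K(t)x=f$, and it is infinite if this equation has no solution. The design problem of [1] is

$$
(P1)\qquad \min\Big\{C(t):\ \sum_e t_e=v,\ \ L_e\le t_e\le U_e\Big\}.
$$

The data are assumed to satisfy:

- (A1) $0\le L_e<U_e\le\infty$ and $\sum L_e<v<\sum U_e$.
- (A2) $f\ne0$, and $f$ can be carried by the ground structure.
- (A3) Some $t$ with $L\le t\le U$, of unrestricted volume, has compliance below the optimal value.

Assumption (A3) excludes the case in which surplus material is simply stored in unstrained bars. The problem with *free design variables*, $L_e=0$ and $U_e=\infty$, is denoted by $(P1)_s$. For it (A3) is automatic.

A vector $\omega$ is a *self-stress* if $g_i(\omega)=0$ at the free nodes. We call it *internal* if $g_i(\omega)=0$ at all nodes, so that it causes no support reactions. Taking $x_i=p_i$ in (1.1) gives Maxwell's lemma [7]:

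$$
\sum_e\sigma_e\ell_e^2=0\qquad\text{for every internal self-stress }\sigma. \tag{1.4}
$$

Write $\ell^2\sigma$ for the vector $(\ell_e^2\sigma_e)$. If all bars in the support of $\sigma$ have the same strain, then adding $\ell^2\sigma$ to $t$ changes neither the volume nor the equilibrium. This is the classical source of multiple solutions; see Milton [8] for trusses entirely in tension.

General results on generic uniqueness do not tell us whether there are other sources. For $\ell_1$-type problems, they assume that the columns of the constraint matrix are in general position (Tibshirani [14]). Here there are only $dn$ coordinates to perturb, against as many as $n(n-1)/2$ bars, and (1.4) is a degeneracy that no motion of the nodes removes.

## 2. Summary of results

In §3 we define *nondegenerate* ground structures by a condition that does not involve the loads. We show that degenerate node positions lie in a proper algebraic set. More strongly, every ground structure becomes nondegenerate under almost every map

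$$
p\mapsto p/(1+a\cdot p),\qquad a\in\mathbb R^d\ \text{small}
$$

(Theorem 1). This perturbation has only $d$ parameters and preserves all collinearities. A grid, for instance, remains a grid seen in perspective.

The main result is Theorem 2 in §4. On a nondegenerate ground structure, any two solutions of $(P1)$ differ by

$$
\ell^2\sigma^++\ell^2\sigma^-,
$$

where $\sigma^+$ is an internal self-stress on the bars at the threshold in tension, and $\sigma^-$ is one on the bars at the threshold in compression. Nondegeneracy is also necessary for this to hold for all data.

In §5 we treat $(P1)_s$ on nondegenerate plane ground structures with all connections. There is a canonical optimal truss (Theorem 4), and there is a test for uniqueness that uses only the drawing of one optimal truss (Theorem 5). Several loads are considered in §6. We obtain a result for plastic design (Theorem 6), but the elastic multiload problem is left open. Two examples are given in §7.

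The closest earlier results come from rigidity theory. Dewar et al. [4, Thm. 4.4] characterize generic angle-rigidity of plane frameworks with two classes of bars. After the displacements are rotated through a right angle, their theorem gives nondegeneracy for generic plane ground structures without supports. Their proof uses inductive constructions of graphs in the plane. Ours rests on the projective invariance of statics, due to Rankine [9], and covers all dimensions, supports, and perspective images of arbitrary configurations.

In §5 we use the maximum principle for Maxwell liftings of Connelly, Demaine, and Rote [3]. For nodes in general position and bars of one sign, Theorem 4 is essentially a dual form of the theorem of Rote, Santos, and Streinu [11, Thm. 3.1] on pointed pseudo-triangulations. The weights in Theorem 4 and the three patterns in Theorem 5 also appear in [11]. Theorem 2 is what makes these ideas apply to optimal trusses containing both ties and struts. To our knowledge, the set of such trusses has not been described before.

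## 3. Ground structures in perspective

A *circuit* is a nonzero self-stress whose support is minimal under inclusion. A circuit is determined up to a factor by its support, so there are finitely many up to scaling. Every self-stress is a sum of circuits whose supports lie in its own.

Let $\omega$ be a circuit, and let $c_e=\pm1$ be signs on its support. If $c\omega=(c_e\omega_e)$ is a self-stress, it is a multiple of $\omega$. Hence

$$
c\omega\text{ is internal}\iff \omega\text{ is internal and }c\text{ is constant}. \tag{3.1}
$$

DEFINITION. The ground structure is *nondegenerate* if, for every circuit $\omega$ and all signs $c$,

$$
\sum_e c_e\omega_e\ell_e^2=0\quad\Longrightarrow\quad c\omega\text{ is internal}. \tag{3.2}
$$

For $a\in\mathbb R^d$ put $\gamma_i=1+a\cdot p_i$. When all $\gamma_i$ are positive, let $G^a$ be the ground structure with nodes $p_i/\gamma_i$ and with the same bars and fixed nodes as $G$. Quantities belonging to $G^a$ carry the superscript $a$. For $\omega\in\mathbb R^m$ set $\omega^a_{ij}=\gamma_i\gamma_j\omega_{ij}$. Then

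$$
g^a_i(\omega^a)=\sum_j\omega_{ij}(\gamma_jp_i-\gamma_ip_j)=\gamma_i\,g_i(\omega)-\big(a\cdot g_i(\omega)\big)p_i . \tag{3.3}
$$

The linear map $g\mapsto\gamma_ig-(a\cdot g)p_i$ has determinant $\gamma_i^{d-1}\ne0$. Thus $\omega\mapsto\omega^a$ identifies the self-stresses, internal self-stresses, and circuits of $G$ with those of $G^a$.

Lengths, on the other hand, do change. We have $\omega^a_e(\ell^a_e)^2=\omega_ew_e(a)$, where

$$
w_{ij}(a)=\frac{\gamma_j}{\gamma_i}|p_i|^2+\frac{\gamma_i}{\gamma_j}|p_j|^2-2p_i\cdot p_j .
$$

The next lemma is a converse to Maxwell's lemma, and the paper depends on it.

LEMMA 1. *For $\tau\in\mathbb R^m$, the function*

$$
Q_\tau(a)=\gamma_1\cdots\gamma_n\sum_e\tau_ew_e(a)
$$

*is a polynomial of degree at most $n$. It vanishes identically if and only if $\tau$ is an internal self-stress of $G$.*

*Proof.* Substituting $\gamma_j/\gamma_i=1-a\cdot(p_i-p_j)/\gamma_i$, we obtain

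$$
\sum_e\tau_ew_e(a)=\sum_e\tau_e\ell_e^2-\sum_i|p_i|^2\,\frac{a\cdot g_i(\tau)}{1+a\cdot p_i}. \tag{3.4}
$$

This proves the first assertion. Together with (1.4), it also shows that $Q_\tau\equiv0$ if $\tau$ is internal.

Suppose that $Q_\tau\equiv0$, and let $p_i\neq0$. On the hyperplane $H_i=\{a:\gamma_i=0\}$,

$$
Q_\tau(a)=-|p_i|^2\,\big(a\cdot g_i(\tau)\big)\prod_{j\ne i}\gamma_j .
$$

The nodes are distinct, so no $\gamma_j$ with $j\ne i$ vanishes identically on $H_i$. Hence $a\cdot g_i(\tau)=0$ on $H_i$. This hyperplane misses the origin and therefore spans $\mathbb R^d$, so $g_i(\tau)=0$. If one node is at the origin, its equation follows from $\sum_ig_i(\tau)=0$. □

THEOREM 1. *Let $G$ be any ground structure.*

(a) *There is a nonzero polynomial $P$ on $\mathbb R^d$ such that $G^a$ is nondegenerate whenever all $\gamma_i>0$ and $P(a)\ne0$.*

(b) *For the given bars and fixed nodes, some nonzero rational polynomial in the $dn$ coordinates vanishes at every degenerate position of the nodes.*

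*Proof.* (a) Let $P$ be the product of the polynomials $Q_{c\omega}$ over the finitely many pairs of a normalized circuit $\omega$ and signs $c$ for which $c\omega$ is not internal. By Lemma 1, $P\not\equiv0$.

Every circuit of $G^a$ has the form $\omega^a$, and

$$
\sum_e c_e\omega_e^a(\ell_e^a)^2=\sum_e c_e\omega_ew_e(a).
$$

If this sum vanishes and $P(a)\ne0$, then $c\omega$ is internal for $G$. Hence $c\omega^a$ is internal for $G^a$.

(b) By the Tarski–Seidenberg theorem [2], the degenerate positions form a set described by sign conditions on finitely many nonzero rational polynomials. If none of these vanished at a degenerate position, all nearby positions would be degenerate. This contradicts (a), since $G^a\to G$ as $a\to0$. The product of the polynomials has the required property. □

Since the factors of $P$ have degree at most $n$, the explicit choice $a=(\eta,\eta^{n+1},\eta^{(n+1)^2},\dots)$ works for all sufficiently small $\eta>0$.

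## 4. The set of optimal designs

Let $\Delta$ be the feasible set of $(P1)$, and let $\mathcal T$ be its set of solutions. The following lemma is the threshold characterization of [1, §3], in the form that we need.

LEMMA 2. *Assume* (A1)–(A3). *There are a displacement $\bar x$ and a number $s>0$ such that*

$$
\mathcal T=\{t\in\Delta:\ K(t)\bar x=f\}\ne\emptyset, \tag{4.1}
$$

*and every $t\in\mathcal T$ satisfies*

$$
t_e=L_e\ \text{ if }|\varepsilon_e(\bar x)|<s,\qquad t_e=U_e\ \text{ if }|\varepsilon_e(\bar x)|>s. \tag{4.2}
$$

*Proof.* Let $\Phi(t,x)$ be the expression in braces in (1.3), and put $\psi(x)=\min_{t\in\Delta}\Phi(t,x)$. The compact set $\Delta$ contains a design with all volumes positive. By (A2), $\psi$ therefore attains its maximum, say at $\bar x$. The minimax theorem [10, Cor. 37.3.2] gives $\psi(\bar x)=\min_\Delta C$, where the minimum is attained because $C$ is lower semicontinuous.

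For $t\in\mathcal T$ we have

$$
\psi(\bar x)\le\Phi(t,\bar x)\le C(t)=\psi(\bar x).
$$

Hence $K(t)\bar x=f$, and $t$ maximizes $\sum t_e\varepsilon_e(\bar x)^2$ over $\Delta$. Conversely, all designs with $K(t)\bar x=f$ have the same compliance $f\cdot\bar x$. This proves (4.1).

The multiplier of the volume constraint in this linear maximization is nonnegative because $v<\sum U_e$. Writing it as $s^2$ gives (4.2). If $s=0$, every strained bar is at its upper bound. Then $C(t')\ge\Phi(t',\bar x)\ge\Phi(t,\bar x)=C(t)$ for all $t'\le U$, contrary to (A3). □

Fix $\bar x$ and $s$, and put

$$
J^+=\{e:\varepsilon_e(\bar x)=s\},\qquad J^-=\{e:\varepsilon_e(\bar x)=-s\}.
$$

We can now prove the main result.

THEOREM 2. (a) *Let $G$ be nondegenerate, assume* (A1)–(A3), *and let $\bar t$ solve $(P1)$. Then $t$ solves $(P1)$ if and only if $L\le t\le U$ and*

$$
t=\bar t+\ell^2\sigma^++\ell^2\sigma^-, \tag{4.3}
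$$

*where $\sigma^+$ and $\sigma^-$ are internal self-stresses supported in $J^+$ and $J^-$, respectively.*

(b) *If $G$ is degenerate, there are data satisfying* (A1)–(A3) *for which the difference of two solutions is not $\ell^2$ times an internal self-stress.*

*Proof.* (a) A design of the form (4.3) has volume $v$, by (1.4). Its force densities under $\bar x$ differ from those of $\bar t$ by the self-stress $s(\sigma^+-\sigma^-)$. If it satisfies the bounds, it is therefore optimal by (4.1).

Conversely, let $t\in\mathcal T$. By (4.2), $t-\bar t$ is supported in $J^+\cup J^-$. By (4.1) and (1.2),

$$
\omega_e=(t_e-\bar t_e)\,\varepsilon_e(\bar x)/\ell_e^2
$$

is a self-stress. Write it as a sum of circuits supported in $J^+\cup J^-$, and let $\omega'$ be one of them. Put $c_e=\pm1$ on $J^\pm$. Since $\bar x$ vanishes at the fixed nodes, (1.1) gives

$$
s\sum_ec_e\omega'_e\ell_e^2=\sum_i g_i(\omega')\cdot\bar x_i=0 .
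$$

By (3.2) and (3.1), $\omega'$ is internal and is supported either in $J^+$ or in $J^-$. The restrictions $\omega^\pm$ of $\omega$ to $J^\pm$ are therefore internal self-stresses, and (4.3) holds with $\sigma^\pm=\pm\omega^\pm/s$.

(b) Let $\omega$ and $c$ violate (3.2). The only linear relation among the strains on the support of $\omega$ is $\sum\omega_e\ell_e^2\varepsilon_e=0$. Hence some displacement $\bar x$ has $\varepsilon_e(\bar x)=c_e$ on that support.

Take $L_e=0$ and $U_e=1$. Let $\bar t_e$ be $0$, $\frac12$, or $1$ according as $|\varepsilon_e(\bar x)|$ is less than, equal to, or greater than 1. Put $v=\sum\bar t_e$ and $f=K(\bar t)\bar x$. Then $(\bar t,\bar x)$ is a saddle point of $\Phi$, so $\bar t$ is optimal. Assumptions (A1) and (A2) hold. So does (A3), because $\partial C/\partial t_e=-1$ at $\bar t$ for $e$ in the support of $\omega$.

For small $\eta\neq0$ the design $\bar t+\eta\ell^2c\omega$ is feasible, and its force densities under $\bar x$ differ from those of $\bar t$ by $\eta\omega$. It is therefore optimal, although $c\omega$ is not internal. □

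The *ties* and *struts* of an optimal design $t$ are the bars with $t_e>0$ that are in tension and in compression, respectively. We denote these sets by $T^+(t)$ and $T^-(t)$.

COROLLARY 1. *Under the hypotheses of Theorem* 2(a), *all optimal designs have the same support reactions, the same total volume of ties, and the same center of gravity.*

*Proof.* The first two assertions follow from (4.3) and (1.4). For the third, apply (1.1) to $\sigma^++\sigma^-$ and $x_i=2(b\cdot p_i)p_i-|p_i|^2b$, with $b\in\mathbb R^d$ arbitrary. These vectors give $\varepsilon_{ij}(x)=b\cdot(p_i+p_j)$. □

We turn to $(P1)_s$. Here (4.2) shows that $T^\pm(t)=\{e\in J^\pm:t_e>0\}$, that no other bars are used, and that the optimal value is $s^2v$.

For a set $T$ of bars, a *$T$-exchange* is a nonzero internal self-stress $\sigma$ with $\sigma_e\ge0$ for all $e\notin T$.

LEMMA 3. *Let $t$ solve $(P1)_s$ on any ground structure. If $\sigma$ is a $T^+(t)$-exchange or a $T^-(t)$-exchange, then $t'=t+\eta\ell^2\sigma$ solves $(P1)_s$ for small $\eta>0$.*

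*Proof.* Let $\omega$ be the force densities of $t$. Put $\omega'=\omega+\eta s\sigma$ in the first case and $\omega'=\omega-\eta s\sigma$ in the second. Then $\omega'$ balances $f$, and $\sum t'_e=v$.

For small $\eta$ we have $|\omega'_e|\ell_e^2\le st'_e$ for every $e$. On the set $T^\pm(t)$ in question this is an equality, and elsewhere it follows from the triangle inequality. In particular, $t'\ge0$. For every displacement $x$, (1.1) now gives

$$
2f\cdot x\le 2s\sum_e t'_e|\varepsilon_e(x)|\le\sum_e t'_e\varepsilon_e(x)^2+s^2v .
$$

Thus $C(t')\le s^2v$. □

THEOREM 3. *Let $G$ be nondegenerate. A solution $t$ of $(P1)_s$ is the only solution if and only if there is neither a $T^+(t)$-exchange nor a $T^-(t)$-exchange.*

*Proof.* An exchange gives a second solution by Lemma 3. Conversely, write a second solution as $t+\ell^2\sigma^++\ell^2\sigma^-$. Since $t_e=0$ on $J^\pm\setminus T^\pm(t)$, we have $\sigma^\pm\ge0$ outside $T^\pm(t)$. At least one of $\sigma^+$ and $\sigma^-$ is nonzero. □

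Thus, in any dimension, uniqueness depends only on which bars are ties and which are struts. Their volumes play no further role.

## 5. Plane trusses with free design variables

In this section $d=2$ and the ground structure is *complete*: its bars are all the segments that join two nodes and contain no third node. These are the ground structures with all nonoverlapping connections used in [1, §7]. Collinear nodes are allowed, and $G^a$ is complete when $G$ is. Every segment between two nodes is a union of bars. We identify a set of bars with the union of its segments.

We use Maxwell's lifting [7], that is, the Airy stress function. Let $\nu_e$ be a unit normal to bar $e$, and let $ds_e$ be length measure on it. The symmetric matrix measure

$$
H_\sigma=\sum_e\sigma_e\ell_e\,\nu_e\nu_e^T\,ds_e
$$

has curl-free rows exactly when all $g_i(\sigma)$ vanish. Thus $\sigma$ is an internal self-stress if and only if $H_\sigma=D^2\varphi$ for a compactly supported function $\varphi$.

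This *stress function* is continuous and piecewise affine, and its normal derivative jumps by $\sigma_e\ell_e$ across bar $e$. Since bars do not overlap, $\varphi=0$ only if $\sigma=0$. Let $d_e$ be the distance from the origin to the line of bar $e$. Pairing $H_\sigma$ with the matrix field $z\mapsto zz^T$ and integrating by parts twice gives

$$
\sum_e\sigma_e\ell_e^2d_e^2=6\int_{\mathbb R^2}\varphi . \tag{5.1}
$$

Let $\Pi$ be a convex polygon whose corners are nodes, and let $z$ be an interior point of $\Pi$. Suppose that $z$ is a node, or that $\Pi$ is a quadrilateral whose diagonals meet at $z$. The *pyramid* over $\Pi$ with apex $z$ is the function that equals 1 at $z$, vanishes outside the interior of $\Pi$, and is affine on each triangle formed by $z$ and a side.

The pyramid is the stress function of an internal self-stress. This self-stress is positive on the sides, negative on the segments from $z$ to the corners, and zero elsewhere. In the quadrilateral case one must check that the jump is constant along each whole diagonal. It is, because in affine coordinates with the diagonals as axes, the pyramid is a sum of two functions of one variable on $\Pi$.

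DEFINITION. A set $T$ of bars is *pointed* if no two of its bars cross, and at each node the bars of $T$ ending there lie in a closed half-plane whose boundary passes through that node.

LEMMA 4. (a) *If $T$ is not pointed, there is a $T$-exchange whose stress function has positive integral.*

(b) *If $T$ is pointed, the stress function $\varphi$ of every $T$-exchange satisfies $\varphi\le0$. Moreover, every zero of $\varphi$ is the midpoint of a segment on which $\varphi=0$.*

*Proof.* (a) If two bars of $T$ cross, take the pyramid over the quadrilateral that has them as diagonals. Otherwise some node lies in the interior of the convex hull of its neighbors in $T$. Take the pyramid over this hull with that node as apex.

(b) The function $\varphi$ is convex on every open convex set that misses $T$. Since $T$ is pointed, every point $z$ of the plane is the center of the diameter of an open half-disc that misses $T$. By continuity, $\varphi$ is convex on this diameter. If $\varphi$ attains its maximum at $z$, it is therefore constant on the diameter.

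If the maximum were positive, the set of maximizers would be compact. Its point farthest from the origin could not be the midpoint of a segment of maximizers. Hence the maximum is 0, and both assertions follow. □

THEOREM 4. *Let $G$ be a complete, nondegenerate plane ground structure. For every load satisfying* (A2), *problem $(P1)_s$ has exactly one solution $t$ for which $T^+(t)$ and $T^-(t)$ are both pointed. It is the unique maximizer of $\sum t_ed_e^2$ over $\mathcal T$.*

*Proof.* Let $t$ maximize $\sum t_ed_e^2$ over the compact set $\mathcal T$. If $T^+(t)$ or $T^-(t)$ were not pointed, Lemmas 4(a) and 3 and equation (5.1) would give a solution with a larger value. So both sets are pointed.

Now let $t$ and $t'$ be two solutions with pointed ties and pointed struts. By Theorem 2, $t'-t=\ell^2\sigma^++\ell^2\sigma^-$. If $\sigma^+\ne0$, then $\sigma^+$ is a $T^+(t)$-exchange and $-\sigma^+$ is a $T^+(t')$-exchange. Lemma 4(b) shows that the stress function of $\sigma^+$ is both nonpositive and nonnegative, a contradiction. Hence $\sigma^+=0$, and in the same way $\sigma^-=0$. □

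By (4.1), this canonical truss is found by one linear program once $\bar x$ is known. The next theorem says when it has no competitors.

THEOREM 5. *Let $G$ be a complete, nondegenerate plane ground structure. A solution $t$ of $(P1)_s$ is the only solution if and only if each of the sets $T=T^+(t)$ and $T=T^-(t)$ has the following properties:*

(i) *$T$ is pointed;*

(ii) *every convex polygon whose boundary lies in $T$ is a triangle with no node in its interior.*

*Proof.* By Theorem 3, it suffices to show that (i) and (ii) hold if and only if there is no $T$-exchange.

*Necessity.* If (i) fails, Lemma 4(a) gives an exchange. Suppose that (i) holds and that a polygon $\Pi$ violates (ii). Its corners are nodes, since bars of $T$ do not cross. If $\Pi$ has a node in its interior, the negative of the pyramid with that apex gives an exchange.

Otherwise $\Pi$ has at least four corners. By the law of cosines, the angle at a corner is a smooth function of the squared lengths of the two adjacent sides and of the diagonal joining the two neighboring corners. Its derivative with respect to the last of these is positive. The sum of the angles is constant as the corners move. Differentiating this sum with respect to the corner positions gives an internal self-stress on the sides and these diagonals, positive on the diagonals. Passing each force along the bars that make up its segment gives a $T$-exchange.

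*Sufficiency.* Assume (i) and (ii), and suppose that $\sigma$ is a $T$-exchange with stress function $\varphi$. By Lemma 4(b), the set $\{\varphi<0\}$ is nonempty. Let $\Omega$ be one of its components.

We first show that $\Omega$ is convex. If it is not, connectedness gives points $y_0,y_1,y_2$ such that $[y_0,y_1]$ and $[y_1,y_2]$ lie in $\Omega$ but $[y_0,y_2]$ does not. Move a point $y$ from $y_1$ toward $y_2$ until $[y_0,y]$ first meets the complement of $\Omega$. Let $z$ be the point of $[y_0,y]\setminus\Omega$ nearest to $y_0$.

Then $\varphi(z)=0$. The set $\Omega$ contains $[y_0,z)$, as well as all points near $z$ that lie strictly on the same side of the line $y_0y$ as $y_1$. Every segment with midpoint $z$ therefore meets $\Omega$. This contradicts Lemma 4(b).

Near a point outside $T$, the function $\varphi$ is convex. If it takes its maximum value 0 at such a point, it vanishes in a neighborhood. Hence $\partial\Omega\subset T$. By (ii), $\Omega$ is an open triangle containing no node, and every bar that meets $\Omega$ traverses it as a chord.

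A chord in $T$ cannot join interior points of two sides, since it would cut off a quadrilateral violating (ii). Chords in $T$ from two different corners would cross. We may therefore label the corners $A,B,C$ so that every chord in $T$ joins $A$ to an interior point of $BC$.

Let $z$ be an interior point of a side. Since $\varphi=0$ along that side, the jumps of the tangential derivative across the chords ending at $z$ must cancel:

$$
\sum_{e\text{ a chord ending at }z}\sigma_e\ell_e\sin\theta_e=0. \tag{5.2}
$$

Here $\theta_e\in(0,\pi)$ is the angle between the chord and the side. Chords with $\sigma_e<0$ belong to $T$, so none ends in the interior of $AB$ or $AC$. By (5.2), no chord with $\sigma_e\neq0$ ends there either.

Every chord with $\sigma_e\ne0$ thus joins $A$ to an interior point of $BC$. It is then the only nonzero term of (5.2) at that point, which is impossible. So $\varphi$ is affine on $\Omega$. As it vanishes on $\partial\Omega$, it vanishes on $\Omega$, a contradiction. □

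For generic nodes we can also give the dimension of the solution set. Let $\bar t$ be in the relative interior of $\mathcal T$, so that it uses every bar used by any solution. A *block* is a maximal set of at least four nodes that are pairwise joined by ties of $\bar t$, or pairwise joined by struts of $\bar t$.

COROLLARY 2. *Let $G$ be a complete plane ground structure whose node coordinates are algebraically independent over $\mathbb Q$. If the blocks for $(P1)_s$ have $n_1,\dots,n_r$ nodes, then*

$$
\dim\mathcal T=\sum_{b=1}^r\binom{n_b-2}{2}.
$$

*Proof.* By Theorem 1(b), $G$ is nondegenerate. By Theorem 2, $\dim\mathcal T$ is the sum of the dimensions of the spaces of internal self-stresses supported in $T^+(\bar t)$ and in $T^-(\bar t)$.

Suppose that $e\notin T^+(\bar t)$, and that an internal self-stress $\sigma$ supported in $T^+(\bar t)\cup\{e\}$ has $\sigma_e>0$. Then (1.1) and (1.4) give $\varepsilon_e(\bar x)=s$, so $\bar t_e=0$. But $\bar t+\eta\ell^2\sigma$ is a solution that uses $e$, contrary to the choice of $\bar t$. Thus $T^+(\bar t)$ is closed in the generic plane rigidity matroid, and the same holds for $T^-(\bar t)$.

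In this matroid, the maximal complete subgraphs of a closed set are edge-disjoint. The rank of the set is the sum of the numbers $2k-3$, where $k$ runs over their numbers of vertices [6, Chap. 4]. Each of these subgraphs therefore contributes $\binom k2-(2k-3)=\binom{k-2}2$ to the dimension. □

## 6. Several loads

We return to arbitrary ground structures in $\mathbb R^d$. The plastic design problem for loads $f^1,\dots,f^k$, with stress limits $\alpha>0$ in compression and $\beta>0$ in tension, is

$$
(LPm)\qquad
\begin{aligned}
&\min_{t,\,\omega^1,\dots,\omega^k}\ \sum_e t_e\\
&\text{subject to}\quad g_i(\omega^r)=f^r_i\ \text{ at the free nodes},\\
&\phantom{\text{subject to}}\quad -\alpha t_e\le\ell_e^2\omega_e^r\le\beta t_e,\qquad 0\le L_e\le t_e\le U_e .
\end{aligned}
$$

A bar may now be in tension for one load and in compression for another, so the separation into ties and struts is lost. The rest of the conclusion survives.

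THEOREM 6. *Fix $G$, $k$, $\alpha$, and $\beta$. There is a nonzero polynomial $P$ such that the following holds on $G^a$ whenever all $\gamma_i>0$ and $P(a)\ne0$: for all loads and bounds, any two optimal designs of $(LPm)$ differ by $(\ell^a)^2$ times an internal self-stress. The same conclusion holds for all node positions outside a proper algebraic set.*

*Proof.* On $G^a$, write the volumes as $t_e=\tau_ew_e(a)$ and the force densities as $(\omega^r)^a$. By (3.3), the constraints become

$$
g_i(\omega^r)=\tilde f^r_i,\qquad-\alpha\tau_e\le\omega^r_e\le\beta\tau_e,\qquad\tilde L_e\le\tau_e\le\tilde U_e,
$$

for suitable $\tilde f,\tilde L,\tilde U$. The objective is $\sum\tau_ew_e(a)$. The coefficient matrix of these constraints does not depend on $a$, the loads, or the bounds.

The direction of any edge of the feasible polyhedron spans the kernel of a row submatrix of this matrix. All edge directions $(\tau,\omega^1,\dots,\omega^k)$ thus belong, up to scaling, to one finite list. Let $P$ be the product of the $Q_\tau$ over the members of the list for which $\tau$ is not internal. By Lemma 1, $P\not\equiv0$.

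The optimal set, if nonempty, is a bounded face, and the objective is constant along its edges. If $P(a)\ne0$, the $\tau$-component of each such edge is therefore internal. The difference of two points of a polytope is a linear combination of its edge directions, so two optimal designs differ by $w(a)\tau=(\ell^a)^2\tau^a$ with $\tau$ internal.

The positions for which the conclusion fails for some loads and bounds form a semialgebraic set. We have just shown that it has empty interior, and the last assertion follows as in Theorem 1(b). □

The elastic multiload problem of [1], in which a weighted sum of compliances is minimized, behaves differently. It can have multiple solutions in which no two bars are strained alike.

To see this, take $n\ge8$ free nodes in the plane, joined in all pairs, with no two bars parallel. Let $x^1$ and $x^2$ be the restrictions to the nodes of the shears $(z_1,-z_2)$ and $(z_2,z_1)$. A bar at angle $\theta_e$ then has strains $\cos2\theta_e$ and $\sin2\theta_e$. Choose any $\bar t>0$ of volume $v$, and put $f^r=K(\bar t)x^r$.

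By (1.3), the sum of the two compliances is at least $v$ for every design of volume $v$. Equality holds exactly when $K(t)x^r=f^r$ for $r=1,2$. These equations imply the volume constraint and have rank at most $2(2n-3)<\binom n2$. The optimal design is therefore not unique.

Even here, the difference $\delta$ of two solutions is $\ell^2$ times an internal self-stress. Regard the nodes as complex numbers. Both $\delta_e\cos2\theta_e/\ell_e^2$ and $\delta_e\sin2\theta_e/\ell_e^2$ are internal self-stresses, and

$$
(\cos2\theta_e+\sqrt{-1}\,\sin2\theta_e)\,\overline{(p_i-p_j)}=p_i-p_j .
$$

Hence $\delta_e/\ell_e^2$ is internal as well. We do not know whether the conclusion of Theorem 6 holds in general for the elastic multiload problem with generic nodes. The proof above needs a finite list of edge directions, which that problem does not have.

## 7. Examples

The two kinds of multiple solutions can be seen in very small instances of $(P1)_s$.

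First take four free nodes in convex position, and pull apart the two ends of each diagonal. The truss consisting of the two diagonals, equally stressed, is optimal, with $\bar x$ a uniform dilation. Its ties cross, so it is not the only solution. Material can be moved from the diagonals to the four sides until a diagonal disappears, at which point we reach the pointed truss of Theorem 4. The solution set is a segment, in agreement with Corollary 2 for one block of four nodes. This multiplicity is present for every convex position of the nodes.

Next take fixed nodes at $(-1,0)$ and $(1,0)$, and a free node at the origin with a horizontal load. Every division of the volume between the two bars is optimal. The solutions have different support reactions, and all have pointed ties and pointed struts. Theorems 2(a), 4, and 5 thus fail without nondegeneracy, and a regular grid need not be nondegenerate. In $G^a$, however, the two bars have lengths $1/(1-a_1)$ and $1/(1+a_1)$. As soon as $a_1\ne0$, the shorter bar receives all the material.

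By Theorems 1 and 2, these examples are representative for a single load. Under (A1)–(A3), after almost any small perspective distortion only multiple solutions of the first kind can occur.
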